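# Attention's forward pass and the entropy of its step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Geshkovski and Ruiz-Balet interpret hardmax self-attention with scalar value matrices as a Frank–Wolfe scheme. They bound its quadratic energy after $T$ layers by $O(1/T)$, assuming a symmetric negative semidefinite key-query matrix, step-sizes $\gamma_t=2/(t+2)$, and that the origin stays in the convex hull of the tokens. Keeping the last hypothesis, we determine the normalized worst-case energy over all dimensions and numbers of tokens. With symmetry, it equals $\frac12\prod_{t<T}(\gamma_t^2+(1-\gamma_t)^2)$. For a constant key-query matrix of which only the symmetric part is required to be negative semidefinite, it is $(\pi/4+o(1))/\mathsf S_T$, where $\mathsf S_T$ is the sum of the binary entropies of the step-sizes. This second law holds for a class of non-increasing schedules that includes $2/(t+2)$ and the constants in $(0,1)$. For $\gamma_t=2/(t+2)$, the rate $1/T$ thus improves to $T^{-4}$ with symmetry and degrades to $1/\log^2T$ without it.

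## 1. Introduction

The layers of a Transformer can be read as time steps of an interacting particle system [7]. At zero temperature, each particle moves toward the particle with the best attention score. Alcalde, Geshkovski and Ruiz-Balet [3] observed that this is a Frank–Wolfe step over the convex hull of the particles. For symmetric negative semidefinite key-query matrices, they recover the classical $O(1/T)$ rate.

We ask how far that result can be improved. Attention differs from the classical scheme in two ways. The targets are themselves iterates, so a particle can aggregate $2^T$ inputs in $T$ layers instead of $T+1$. Also, a key-query matrix $Q^\top K$ has no reason to be symmetric. The resulting worst-case energies are asymptotically as follows.

| Step-sizes | Symmetric | Symmetry not assumed |
|---|---|---|
| $2/(t+2)$, as in [3] | $\dfrac{\sinh 2\pi}{\pi}\,T^{-4}$ | $\dfrac{\pi}{4\log^2T}$ |
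| $1/2$, the best choice | $2^{-T-1}$ | $\dfrac{\pi}{4T\log 2}$ |

### 1.1 Setup

Write the key-query matrix as $B=-H$. Given prescribed step-sizes $\gamma_t\in(0,1]$, particles $x_1^t,\dots,x_n^t\in\mathbb R^d$ evolve by

$$
x_i^{t+1}=(1-\gamma_t)x_i^t+\gamma_t\sum_{j=1}^nA^t_{ij}x_j^t. \tag{SA$_\infty$}
$$

Here $(A^t_{ij})_j$ is a probability vector supported on the minimizers of the *score* $j\mapsto\langle Hx_i^t,x_j^t\rangle$. The convention of [3] is to average the minimizing points. Our upper and lower bounds hold for every way of breaking ties.

Set

$$
\mathcal K^t=\operatorname{conv}\{x_i^t\}_i,\qquad R=\max_i\|x_i^0\|,\qquad \mathsf J(x)=\tfrac12\langle Hx,x\rangle .
$$

The hulls $\mathcal K^t$ decrease with $t$. The *worst-case energy* is

$$
\mathcal E_T=\sup\frac{\max_i\mathsf J(x_i^T)}{\|H\|R^2}.
$$

The supremum runs over all $n$ and $d$, all $H\ne0$ with $\operatorname{sym}(H)\succcurlyeq0$, and all trajectories with $R>0$ and $0\in\mathcal K^T$. Restricting it to symmetric $H$ defines $\mathcal E_T^{\rm sym}$. The normalization in [3] uses the diameter of $\mathcal K^0$, which lies between $R$ and $2R$.

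### 1.2 Contributions and outline

- In **Section 2**, we arrange the ancestors of a particle along the unit interval. Their Hilbert transform brings out the entropy of the step-sizes.
- In **Section 3**, we compute $\mathcal E_T^{\rm sym}$ for every schedule (*Theorem 3.1*).
- In **Section 4**, we state the main result, an entropy law for $\mathcal E_T$ with its sharp constant (*Theorem 4.1*). We then quantify the delay caused by a skew part of given size (*Corollary 4.3*).
- In **Section 5**, we transfer the lower bounds to small positive temperatures.

Earlier work is discussed in **Appendix A**, and the longer proofs are in **Appendix B**.

### 1.3 Notation

We write $\operatorname{sym}(H)=(H+H^\top)/2$ and $\operatorname{skew}(H)=(H-H^\top)/2$. The operator norm is $\|H\|$, and logarithms are natural. The entropy of a schedule is

$$
\mathsf S_T=\sum_{t<T}h(\gamma_t),\qquad h(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma).
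$$

We regard $\mathbb C^m$ as a real Euclidean space, with $\langle x,y\rangle=\operatorname{Re}(x|y)$ and $(x|y)=\sum_kx_k\bar y_k$.

## 2. Derivations

In this section, $\operatorname{sym}(H)\succcurlyeq0$, $0\in\mathcal K^T$, and $\gamma_t<1$ for $t\ge1$.

### 2.1 The Frank–Wolfe gap

Define

$$
q(x,y)=\langle\operatorname{sym}(H)x,y\rangle,\qquad \omega(x,y)=-\langle\operatorname{skew}(H)x,y\rangle ,
$$

so that $-\langle Hx,y\rangle=\omega(x,y)-q(x,y)$. For $t\le T$, let

$$
f^t(x)=\max_{y\in\mathcal K^t}\,(\omega-q)(x,y),\qquad g^t(x)=f^t(x)+q(x,x)=\max_{y\in\mathcal K^t}\langle Hx,x-y\rangle .
$$

Both functions are convex in $x$ and non-increasing in $t$. They are nonnegative because $0\in\mathcal K^t$. The *gap* $G_t=\max_{\mathcal K^t}g^t$ is therefore attained at a particle, and

$$
2\max_i\mathsf J(x_i^t)\le G_t\le2\|H\|R^2. \tag{1}
$$

### 2.2 The ancestors of a particle

Fix $1\le s<T$. We build a binary tree of intervals, each labelled by a particle index.

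The root $[0,1)$ has *level* $T$ and carries an index $i$ with $g^T(x_i^T)=G_T$. For $s\le t<T$, each interval $I$ of level $t+1$ is cut into two intervals of level $t$: a left part $I_-$ of length $(1-\gamma_t)|I|$ and a right part $I_+$ of length $\gamma_t|I|$. If $I$ has label $j$, then $I_-$ keeps that label, and $I_+$ receives label $k$ with probability $A^t_{jk}$. Each interval uses independent randomness. Only the labels are random, and only when there are ties.

For an interval $C$ of level $t$ and label $j$, write

$$
x_C=x_j^t,\qquad f_C=f^t(x_C),\qquad g_C=g^t(x_C).
$$

Let $N_t$ be the interval of level $t$ that contains an independent uniform point of $[0,1)$. As $t$ *decreases*, $x_{N_t}$ is a martingale by (SA$_\infty$). Hence $f_{N_t}$ and $g_{N_t}$ are submartingales.

Finally, let $v:[0,1)\to\mathbb R^d$ equal $x_C$ on each interval $C$ of level $s$.

**Lemma 2.1.** *For every interval $I$ of level $t+1$, and for every outcome of the labels,*

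$$
\iint_{I_-\times I_+}\frac{da\,db}{b-a}=|I|\,h(\gamma_t),\qquad
\iint_{0\le a<b<1}\frac{\omega(v(a),v(b))}{b-a}\,da\,db\le\frac\pi2\|H\|R^2 .
$$

*Proof.* The first integral equals $|I|\log|I|-|I_-|\log|I_-|-|I_+|\log|I_+|$.

For the second, extend $v$ by zero. The Hilbert transform $\mathcal Hv(b)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(a)}{b-a}\,da$ is an isometry of $L^2(\mathbb R)$ [13]. Since $\omega$ is antisymmetric, the integral equals $\frac\pi2\int\omega(\mathcal Hv,v)$, which is at most $\frac\pi2\|H\|\,\|v\|_{L^2}^2$. ∎

The lemma suggests the main theorem. If $H$ is skew, then $\omega(x_{I_-},x_{I_+})=g_{I_-}$, which is at least $G_T$ on average. If $\omega(v(a),v(b))$ were constant on each rectangle $I_-\times I_+$, we would obtain $G_T(\mathsf S_T-\mathsf S_s)\le\frac\pi2\|H\|R^2$. The proof shows that the optimality of each attention choice makes the error in this argument negligible.

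## 3. Symmetric key-query

**Theorem 3.1 (Exact rate).** *Let $\gamma_t\in(0,1]$ be arbitrary and set $Q_T=\prod_{t<T}(\gamma_t^2+(1-\gamma_t)^2)$. Then*

$$
\mathcal E_T^{\rm sym}=Q_T/2 .
$$

*The upper bound also holds for layer-dependent symmetric matrices $H^t\succcurlyeq H^{t+1}\succcurlyeq0$: if $0\in\mathcal K^T$, their energies satisfy*

$$
\max_i\mathsf J^T(x_i^T)\le Q_T\max_i\mathsf J^0(x_i^0).
$$

The proof is in **Appendix B.1**. The second statement covers the hypotheses of [3, Theorem 3.1]. For $\gamma_t=2/(t+2)$, Euler's product for $\sinh$ gives

$$
Q_T=\frac4{T^2(T+1)^2}\prod_{t=1}^{T-1}\Big(1+\frac4{t^2}\Big)\sim\frac{2\sinh2\pi}{\pi}\,T^{-4}.
$$

## 4. Non-symmetric key-query

Call a schedule *regular* if

$$
\gamma_1<1\qquad\text{and}\qquad 0\le\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\le1\quad\text{for all }t\ge0 .
$$

Examples are the constants in $(0,1)$, the schedule $2/(t+2)$, and $(t+1)^{-\alpha}$ for $0<\alpha\le1$.

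**Theorem 4.1 (Entropy law).** *For every regular schedule, as $T\to\infty$,*

$$
\mathcal E_T=\frac{\pi/4+o(1)}{\mathsf S_T}.
$$

*Over the same trajectories, the supremum of $G_T/(\|H\|R^2)$ is $(\pi/2+o(1))/\mathsf S_T$. Both lower bounds are achieved with $n,d\le e^{(1+o(1))\mathsf S_T}$.*

*Moreover, every schedule with $\gamma_t<1$ for $t\ge1$, regular or not, satisfies*

$$
\mathcal E_T\ge\frac{\pi}{4T\log2+8\log(T+1)+8\pi}\qquad\text{for all }T\ge2. \tag{2}
$$

The upper bound is proved in **Appendix B.2** and the lower bounds in **Appendix B.3**.

For $\gamma_t=2/(t+2)$ we have $\mathsf S_T=\log^2T+O(\log T)$. So if symmetry is dropped from [3, Theorem 3.1], no negative power of $T$ can replace $1/T$. By (2), the constant step $1/2$ is asymptotically optimal, including the leading constant.

**Remark 4.2 (The origin).** The hypothesis in [3] is that $0\in\mathcal K^t$ for *all* $t$. Under the averaging convention of that paper, all our examples have this stronger property.

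The delay is visible even when the objective is fixed. Consider $H=\mathrm{Id}+c\,\Omega$, with $\Omega$ skew and $\|\Omega\|\le1$. Then $\mathsf J(x)=\frac12\|x\|^2$ for every $c$. Let $T(c)$ be the least $T$ such that $\max_i\|x_i^T\|\le R/2$ for all $n,d,\Omega$ and all trajectories with $0\in\mathcal K^T$.

**Corollary 4.3 (Halving the radius).** *For every regular schedule and all sufficiently large $c$,*

$$
c\le\mathsf S_{T(c)}\le7c .
$$

*Thus $T(c)=\Theta(c)$ for a constant step in $(0,1)$, and $T(c)=e^{\Theta(\sqrt c)}$ for $\gamma_t=2/(t+2)$.*

The proof is in **Appendix B.4**.

## 5. Positive temperature

Two models at inverse temperature $\beta<\infty$ are studied in [3]. The softmax model takes $A^t_{ij}\propto e^{-\beta\langle Hx_i^t,x_j^t\rangle}$. In the self-attention process, each particle draws one target with these probabilities.

**Proposition 5.1.** *Fix $T$, $H$ and an initial configuration. Suppose that $\max_i\mathsf J(x_i^T)\ge E$ under (SA$_\infty$), however ties are broken. As $\beta\to\infty$, the softmax model satisfies $\max_i\mathsf J(x_i^T)\ge E-o(1)$, and the process satisfies $\max_i\mathsf J(x_i^T)\ge E$ with probability tending to one.*

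*Proof.* Every sequence $\beta\to\infty$ has a subsequence along which the first $T$ softmax matrices converge. The limiting rows are supported on minimizers, so the limiting trajectory solves (SA$_\infty$).

The process has finitely many possible histories up to time $T$. After each of them, the probability of drawing a non-minimizer tends to zero. ∎

The proposition applies to the examples behind Theorems 3.1 and 4.1 and Corollary 4.3.

## 6. Concluding remarks

Both worst cases are governed by an entropy of the step-sizes. With symmetry, the energy decays exponentially in the collision entropy $-\log Q_T$. Without symmetry, it decays like the reciprocal of the Shannon entropy.

Our statements are uniform in $n$ and $d$, as is the bound of [3], and the examples grow with $T$. We do not determine the rate for fixed $n$ or $d$. The non-symmetric upper bound is proved only at zero temperature, for a constant key-query matrix and scalar value matrices.

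## A. Discussion and related work

### Self-attention dynamics

The closest result is [3, Theorem 3.1], from which we take the model and the Frank–Wolfe interpretation. Non-symmetric matrices appear in [3] in planar experiments, with the opposite sign of the symmetric part. Hardmax clustering for symmetric positive definite matrices is proved in [2]. In other attention models, [11] treats a symmetric negative definite regime on the sphere, and [6] finds rotating mean-field states caused by antisymmetric scores. We know of no earlier sharp rate for (SA$_\infty$) in either of our two settings.

### Frank–Wolfe without a potential

On a fixed feasible set, the non-symmetric update is the Frank–Wolfe method for a monotone variational inequality, which includes fictitious play. Hough [9] proves convergence for vanishing, non-summable step-sizes. Harks [8] obtains rates on polytopes under coercivity assumptions, and Daskalakis and Pan [5] construct slow instances of fictitious play.

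Those results do not determine $\mathcal E_T$. On a fixed set, constant step-sizes need not converge at all, whereas here a constant step is optimal. A lower bound for attention must also control every target, because the targets obey the dynamics too.

### Ingredients of the proofs

Following attention weights backward through the layers is known as attention rollout [1]. The nested intervals are those of arithmetic coding, and we use typical sets as in source coding [4]. The symmetric example adapts the sparsity lower bound for Frank–Wolfe [10].

The non-symmetric example starts from the "bigger number" game, which Zhang and Sandholm [14] use to slow down the double oracle algorithm. Its matrix factors through vectors of logarithmic squared norm, a classical fact about triangular truncation [12].

## B. Proofs

### B.1 Proof of Theorem 3.1

**Upper bound.** Let $x=x_i^t$ and $y=\sum_jA^t_{ij}x_j^t$. Since $0\in\mathcal K^t$, we have $\langle H^tx,y\rangle\le0$. Using the symmetry of $H^t$,

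$$
\mathsf J^{t+1}(x_i^{t+1})\le\mathsf J^t(x_i^{t+1})\le(1-\gamma_t)^2\mathsf J^t(x)+\gamma_t^2\mathsf J^t(y).
$$

Convexity gives $\mathsf J^t(y)\le\max_j\mathsf J^t(x_j^t)$, and the bound follows by induction.

**Lower bound.** Take $H=\mathrm{Id}$, an integer $m>T$, and small numbers $\epsilon_1>\dots>\epsilon_m>0$. Choose unit vectors $y_0^r,y_1^r\in\mathbb R^2$ with inner product $-\epsilon_r$. The particles are

$$
x_a=y^1_{a_1}\otimes\dots\otimes y^m_{a_m},\qquad a\in\{0,1\}^m .
$$

We show by induction that this product form persists for $T$ layers, with $\|y_0^r\|=\|y_1^r\|$. The induction hypothesis also says that, for some $k\le t+1$, the cosine $c_r$ of the $r$-th pair is positive for $r<k$ and equals $-\epsilon_r$ for $r\ge k$.

Under this hypothesis,

$$
\langle x_a,x_b\rangle=\|x_a\|^2\prod_{r:\,a_r\ne b_r}c_r .
$$

The minimizing point is obtained by flipping $a_k$. It is unique, because a pair with $c_r=1$ consists of equal vectors. The layer therefore replaces the $k$-th pair by

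$$
(1-\gamma_t)y_0^k+\gamma_ty_1^k,\qquad(1-\gamma_t)y_1^k+\gamma_ty_0^k .
$$

If $\gamma_t=1$, this swaps the pair and $k$ is unchanged. Otherwise the new cosine is positive, provided $\epsilon_1$ is small, and $k$ increases by one. In both cases, all squared norms are multiplied by

$$
(1-\gamma_t)^2+\gamma_t^2-2\gamma_t(1-\gamma_t)\epsilon_k .
$$

The mean $\bar x$ is conserved, and $\langle x_a^t,\bar x\rangle=\|\bar x\|^2\le2^{-m}$. Translating by $-\bar x$ shifts all scores by the same constant, so it changes no choice, and it ensures $0\in\mathcal K^T$. Letting $\epsilon_1\to0$ and $m\to\infty$ gives $\mathcal E_T^{\rm sym}\ge Q_T/2$.

For Remark 4.2, note that the averaging convention preserves invariance under the reflections that swap each pair. These reflections have no common nonzero fixed vector in $\bar x^\perp$. The translated configuration therefore has mean zero at all times. ∎

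### B.2 Proof of Theorem 4.1: the upper bound

Normalize $\|H\|=R=1$. Set $\tau=\sum_{t<T}\gamma_t$ and $L=\log(e/\gamma_T)$. We first record that

$$
\log^2T=O(\mathsf S_T),\qquad L=O(\log T),\qquad L(1+\sqrt\tau)=o(\mathsf S_T). \tag{3}
$$

Indeed, regularity gives $\gamma_t\ge1/(t+1/\gamma_0)$, hence the bound on $L$. If $\lim\gamma_t>0$, then $\mathsf S_T$ has order $T$ and $L$ is bounded. If $\gamma_t\to0$, then $h(\gamma_t)$ is eventually at least a constant times $(\log t)/t$. In that case we also have $\tau=o(\mathsf S_T)$, since $\gamma_t=o(h(\gamma_t))$. This proves (3).

We use the tree of Section 2.2 and write $G=G_s$ and $|x|_q=q(x,x)^{1/2}$. For $x,y\in\mathcal K^s$ and $s\le t\le T$,

$$
0\le f^t(x)\le G,\qquad |x|_q^2\le G,\qquad|\omega(x,y)|\le2G .
$$

The last bound follows from $\omega(x,y)\le f^s(x)+q(x,y)$ and antisymmetry.

Steps 1–4 prove that, for all $1\le s<T$,

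$$
G_T(\mathsf S_T-\mathsf S_s)\le\frac\pi2+\varepsilon_T\,\mathsf S_T\,G_s, \tag{4}
$$

where $\varepsilon_T\to0$ depends only on the schedule.

#### Step 1. Ancestors vary little

For intervals $C,C'$ of the tree, define

$$
\rho(C,C')=|f_C-f_{C'}|+\sqrt G\,|x_C-x_{C'}|_q,\qquad \ell_t=\mathbb E\,\rho(N_t,N_{t+1}).
$$

The function $\rho$ satisfies the triangle inequality.

**Claim B.1.** *We have $\sum_{t=s}^{T-1}\ell_t\le G(1+4\sqrt\tau)$.*

*Proof.* Let $D_t$ be a martingale increment associated with the move from $N_{t+1}$ to $N_t$, and condition on the past. On the event that $N_t$ is the left part, $D_t$ is constant. Since its mean is zero, in any Euclidean seminorm we get

$$
\mathbb E|D_t|\le2\,\mathbb E\big[|D_t|\mathbf 1_{\{N_t\text{ is the right part}\}}\big]\le2\sqrt{\gamma_t\,\mathbb E|D_t|^2}.
$$

By Cauchy–Schwarz, $\sum_t\mathbb E|D_t|\le2\big(\tau\sum_t\mathbb E|D_t|^2\big)^{1/2}$.

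For the increments of $x_{N_t}$, orthogonality gives $\sum_t\mathbb E|D_t|_q^2\le G$. They contribute at most $2G\sqrt\tau$ to $\sum_t\ell_t$.

Next write $f_{N_t}-f_{N_{t+1}}=D_t+d_t$, with $D_t$ a martingale increment and $d_t\ge0$ predictable. Then $\sum_t\mathbb Ed_t\le G$, and

$$
\mathbb ED_t^2=\mathbb Ef_{N_t}^2-\mathbb E(f_{N_{t+1}}+d_t)^2\le\mathbb Ef_{N_t}^2-\mathbb Ef_{N_{t+1}}^2 .
$$

Hence $\sum_t\mathbb ED_t^2\le G^2$, and these increments contribute at most $G+2G\sqrt\tau$. ∎

#### Step 2. The main term and the remainder

For $(a,b)\in I_-\times I_+$, let

$$
\Delta_I(a,b)=\mathbb E\big[\omega(v(a),v(b))-\omega(x_{I_-},x_{I_+})\big].
$$

Then $|\Delta_I|\le4G$.

**Claim B.2.** *The function $\Delta_I$ has mean zero on $I_-\times I_+$. Let $C\subseteq I_-$ and $C'\subseteq I_+$ be intervals of the tree, with the level of $C'$ at least that of $C$. Then*

$$
\iint_{C\times C'}\Delta_I\le|C||C'|\;\mathbb E\big[\rho(C,I_-)+\rho(C',I_+)\big].
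$$

*Proof.* Given the labels of $C$ and $C'$, the averages of $v$ over these intervals are independent, with means $x_C$ and $x_{C'}$. The mean of $\Delta_I$ on $C\times C'$ is therefore

$$
\mathbb E\big[\omega(x_C,x_{C'})-\omega(x_{I_-},x_{I_+})\big].
$$

Taking $(C,C')=(I_-,I_+)$ gives the first assertion.

The hulls decrease, so $x_{C'}$ is admissible in the maximum that defines $f_C$. The point $x_{I_+}$ attains the maximum that defines $f_{I_-}$. Thus

$$
\omega(x_C,x_{C'})\le f_C+q(x_C,x_{C'}),\qquad
\omega(x_{I_-},x_{I_+})=f_{I_-}+q(x_{I_-},x_{I_+}). \tag{5}
$$

Subtract, and use $|q(x,y)-q(x',y')|\le\sqrt G\,(|x-x'|_q+|y-y'|_q)$. ∎

The equality in (5) also gives

$$
\omega(x_{I_-},x_{I_+})\ge g_I-\rho(I_-,I)-\rho(I_+,I).
$$

Summing over the intervals $I$ of level $t+1$, the submartingale property and the definition of $\ell_t$ give

$$
\sum_I|I|\,\mathbb Eg_I\ge G_T,\qquad
\sum_I|I|\,\mathbb E\big[\rho(I_-,I)+\rho(I_+,I)\big]\le\frac{\ell_t}{\gamma_t(1-\gamma_t)} .
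$$

A pair $a<b$ either lies in one interval of level $s$, where $\omega(v(a),v(b))=0$, or belongs to exactly one rectangle $I_-\times I_+$. Lemma 2.1 and the inequality $h(\gamma)\le\gamma\log(e/\gamma)$ now yield

$$
\frac\pi2\ge G_T(\mathsf S_T-\mathsf S_s)-\frac L{1-\gamma_1}\sum_t\ell_t+\mathcal R,
\qquad
\mathcal R=\sum_I\iint_{I_-\times I_+}\frac{\Delta_I}{b-a},
$$

where the last sum runs over all levels above $s$.

By Claim B.1 and (3), inequality (4) will follow from $\mathcal R\ge-o(\mathsf S_T)G$, uniformly in $s$ and in the trajectory. To prove this, we approximate $1/(b-a)$ in $L^1(I_-\times I_+)$ by a function $\Phi$ to which Claim B.2 applies. The choice of $\Phi$ depends on whether the step-sizes tend to zero.

#### Step 3. Step-sizes bounded below

Suppose $\gamma_t\downarrow\gamma_\infty>0$, and put $\vartheta=\max\{\gamma_1,1-\gamma_\infty\}<1$. Fix $m\ge1$ and choose an integer $k$ with $2m^2\vartheta^k\le1/m$.

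Let $I$ have level $t+1$, with $t\ge s+k$. Define $\Phi$ by averaging $\min\{1/(b-a),\,m/|I|\}$ over each product $C\times C'$ of intervals of level $t-k$.

The truncation costs at most $|I|/m$ in $L^1$. The truncated kernel is $m^2/|I|^2$-Lipschitz in each variable, and $|C|,|C'|\le\vartheta^k|I|$. So the averaging costs at most $2m^2\vartheta^k|I|$, and the total error is at most $2|I|/m$.

Since $\Delta_I$ has mean zero and $0\le\Phi\le m/|I|$, Claim B.2 gives

$$
\iint\Phi\,\Delta_I=-\iint\Big(\frac m{|I|}-\Phi\Big)\Delta_I
\ge-m\,\mathbb E\Big[\sum_C|C|\,\rho(C,I_-)+\sum_{C'}|C'|\,\rho(C',I_+)\Big].
$$

Summed over the intervals $I$ of level $t+1$, the right side becomes

$$
-m\,\mathbb E\rho(N_{t-k},N_t)\ge-m\sum_{u=t-k}^{t-1}\ell_u .
$$

Each of the at most $k$ remaining levels contributes at least $-4G$ to $\mathcal R$. Hence

$$
\mathcal R\ge-G\big(8T/m+4k+mk(1+4\sqrt T)\big).
$$

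As $m$ is arbitrary and $\mathsf S_T$ has order $T$, this proves (4).

#### Step 4. Vanishing step-sizes

Suppose $\gamma_t\downarrow0$. Let $I$ have level $t+1$, and translate its left endpoint to $0$. For $s\le u\le t+1$, let $I^u=[0,\lambda_u)$ be its leftmost subinterval of level $u$. In particular, $I^t=I_-$.

The increments $\lambda_{u+1}-\lambda_u=\gamma_u\lambda_{u+1}$ are non-decreasing in $u$. This is exactly the condition $1/\gamma_{u+1}-1/\gamma_u\le1$. They are therefore at most $|I_+|$.

For $s\le u<t$, put

$$
\varphi_u=\Big(\frac1{|I|-\lambda_u}-\frac2{|I|}\Big)_+,
$$

and set $\varphi_{s-1}=0$. Define $\Phi(a)=\varphi_u$ on $[\lambda_u,\lambda_{u+1})$ and $\Phi=0$ on $I^s$. This function does not depend on $b$.

*The approximation error.* We have $0\le\Phi(a)\le1/(b-a)$ on $I_-\times I_+$. Since $\lambda_u\ge a-|I_+|$ for $a\in[\lambda_u,\lambda_{u+1})$,

$$
\int_{I_-}\Phi\ge\int_{\lambda_s}^{\lambda_t}\frac{da}{|I|+|I_+|-a}-2\ge\log\frac{|I|-\lambda_s}{2|I_+|}-2 .
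$$

Also $\lambda_s/|I|\le e^{-\sigma_t}$, where $\sigma_t=\sum_{u=s}^t\gamma_u$. By Lemma 2.1, the $L^1$ error is thus at most

$$
|I|\,\gamma_t\big(4-\log(1-e^{-\sigma_t})\big).
$$

The function $-\log(1-e^{-\sigma})$ decreases and has integral $\pi^2/6$ on $(0,\infty)$. The errors therefore sum, over all $I$ and $t$, to at most $4\tau+2$.

*The approximating integral.* On $I_-$,

$$
\Phi=\varphi_{t-1}-\sum_{u=s}^{t-1}(\varphi_u-\varphi_{u-1})\mathbf 1_{I^u},
$$

and the differences $\varphi_u-\varphi_{u-1}$ are nonnegative. Apply Claim B.2 to each $I^u\times I_+$, and then the triangle inequality:

$$
\begin{aligned}
\iint\Phi\,\Delta_I
&\ge-|I_+|\sum_{u=s}^{t-1}(\varphi_u-\varphi_{u-1})\,\lambda_u\,\mathbb E\rho(I^u,I^t)\\
&\ge-\sum_{r=s}^{t-1}\mu_{r,t}\,\lambda_r\,\mathbb E\rho(I^r,I^{r+1}).
\end{aligned}
$$

Here $\mu_{r,t}=|I_+|\varphi_r$ depends only on $r$ and $t$. As $I$ ranges over level $t+1$, the intervals $I^r$ are distinct. So the sum of the right side over these $I$ is at least $-\sum_r\mu_{r,t}\ell_r$.

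Fix $r$ and let $\nu_u=\lambda_u/\lambda_r=\prod_{r\le j<u}(1-\gamma_j)^{-1}$. Comparing the sum with an integral,

$$
\sum_{t>r}\mu_{r,t}\le\sum_{t>r:\ \nu_{t+1}<2}\frac{\nu_{t+1}-\nu_t}{\nu_{t+1}-1}
\le\Big(\log\frac1{\nu_{r+1}-1}\Big)_+\le\log\frac1{\gamma_r}\le L .
$$

Altogether,

$$
\mathcal R\ge-4G(4\tau+2)-LG(1+4\sqrt\tau).
$$

By (3) and $\tau=o(\mathsf S_T)$, this proves (4).

#### Step 5. Conclusion

Let $y_T$ be the supremum of $\mathsf S_TG_T$ over all normalized trajectories with $0\in\mathcal K^T$. It is finite by (1).

Fix $\delta\in(0,1/2)$, and let $s$ be the first index with $\mathsf S_s\ge\delta\mathsf S_T$. Then $\mathsf S_s\le\delta\mathsf S_T+\log2$, and $1\le s<T$ for large $T$. Since $0\in\mathcal K^T$ implies $0\in\mathcal K^s$, inequality (4) gives

$$
(1-\delta-o(1))\,y_T\le\frac\pi2+\frac{\varepsilon_T}\delta\,y_s .
$$

For large $T$ this implies $y_T\le4+y_s/2$, so $(y_T)$ is bounded. The same inequality then gives $\limsup y_T\le\pi/(2(1-\delta))$. Letting $\delta\to0$ proves the upper bound on the gap, and (1) gives the upper bound on the energy. ∎

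### B.3 Proof of Theorem 4.1: the lower bounds

Call vectors $w_1,\dots,w_M$ *triangular* for a matrix $H_0$ if

$$
\langle H_0w_a,w_b\rangle\ge0\ \text{ for all }a,b,\qquad\langle H_0w_a,w_b\rangle=0\ \text{ for }a<b .
$$

Assume $T\ge2$ and $\gamma_t<1$ for $t\ge1$. Let $t_0=1$ if $\gamma_0=1$, and $t_0=0$ otherwise. Let $\xi$ be the random subset of $\mathcal T=\{t_0,\dots,T-1\}$ that contains each $t$ independently with probability $\gamma_t$. Its entropy is $\mathsf S_T$.

The following lemma forces attention to spend $T$ layers averaging a triangular family.

**Lemma B.3.** *Let $\mathcal A$ be a nonempty family of subsets of $\mathcal T$, and let $M=(T+1)^2|\mathcal A|$. Let $w_1,\dots,w_M\in\mathbb R^{d_0}$ be triangular for $H_0$. Fix $\eta>0$ and $z\in\mathbb C$ with positive real and imaginary parts, and let $H=H_0\oplus z\,\mathrm{Id}$ act on $\mathbb R^{d_0}\times\mathbb C^{2M+4}$.*

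*There is a configuration of at most $2M+6$ particles $(w,y)$, with $w\in\{0,w_1,\dots,w_M\}$ and $\|y\|\le\eta$, such that, however ties are broken:*

1. *$0\in\mathcal K^T$;*
2. *some particle at time $T$ has first component $\sum_ap_aw_a$, with $p_a\ge0$ and $\sum_ap_a\ge\mathbb P(\xi\in\mathcal A)$.*

*Proof.* We use particles indexed by a tree, three *sinks* that attract tree particles once they are no longer needed, and three *anchors* that keep the origin in the hull.

**Part 1. Prescribing scores.** For a real square matrix $\mathsf N$, consider the Hermitian matrix

$$
\Gamma(\mathsf N)=\frac{\operatorname{sym}(\mathsf N)}{\operatorname{Re}z}-\mathrm i\,\frac{\operatorname{skew}(\mathsf N)}{\operatorname{Im}z}.
$$

Complex vectors $y_a$ have scores $\langle zy_a,y_b\rangle=\mathsf N_{ab}$ exactly when their Gram matrix is $\Gamma(\mathsf N)$. Such vectors exist whenever $\Gamma(\mathsf N)\succ0$.

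Let $\zeta=e^{2\pi\mathrm i/3}$. In a triangle $\{u,\zeta u,\bar\zeta u\}$ with $u\ne0$, the unique minimizer for $u$ is $\bar\zeta u$, and its score is negative. A layer multiplies the triangle by $1-\gamma_t+\gamma_t\bar\zeta\ne0$. The anchors are such a triangle, of radius $\eta$, in a complex coordinate used by no other particle.

Next perturb a triangle to the vectors $(\zeta^k,\epsilon'e_k)\in\mathbb C^4$, for $k=1,2,3$. If $\epsilon'>0$ is small and these vectors evolve alone, they make the same unique choices for $T$ layers, with negative scores. Let $\mathsf Z$ be their initial score matrix. They are linearly independent, so $\Gamma(\mathsf Z)\succ0$.

**Part 2. The tree.** The *children* of $a\subseteq\mathcal T$ are the sets $a\cup\{r\}$ with $r\in\mathcal T$ and $r<\min a$, where $\min\varnothing=T$. Call $a$ *active* if it, or one of its descendants, belongs to $\mathcal A$.

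Let $\mathcal F$ consist of the active sets and their children. Then $|\mathcal F|\le M$, and an inactive set has no descendant in $\mathcal F$. Order $\mathcal F$ by $\sum_{r\in a}2^r$, and assign to it the vectors $w_1,w_2,\dots$ in that order. Write $w_a$ for the vector assigned to $a$.

Define weights $p_a^t\in\mathbb R^{\mathcal F}$ by $p_a^{t_0}=\delta_a$ and

$$
p_a^{t+1}=
\begin{cases}
(1-\gamma_t)p_a^t+\gamma_t\,p^t_{a\cup\{t\}}&\text{if $a$ is active and }t<\min a,\\
(1-\gamma_t)p_a^t&\text{otherwise.}
\end{cases} \tag{6}
$$

Induction on $t$ gives three facts.

- The support of $p_a^t$ consists of $a$, its children $a\cup\{r\}\in\mathcal F$ with $r<t$, and all their descendants in $\mathcal F$.
- The weight $p_a^t(a)$ equals $\theta_t:=\prod_{u=t_0}^{t-1}(1-\gamma_u)$.
- For every $b\in\mathcal F$, we have $p_\varnothing^T(b)=\mathbb P(\xi=b)$.

Let $\theta>0$ be the smallest nonzero entry of all these weights. Set $E_{ab}=T-r$ if $b=a\cup\{r\}$ is a child of $a$, and $E_{ab}=0$ otherwise. For $\Lambda\ge T/\theta^2$, define

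$$
W^t_{ab}=(p_a^t)^\top(\Lambda\,\mathrm{Id}-E)\,p_b^t .
$$

We claim that

$$
\begin{cases}
W^t_{ab}=-\theta_t^2(T-r)&\text{if $b=a\cup\{r\}$ is a child of $a$ with }r\ge t,\\
W^t_{ab}\ge0&\text{otherwise.}
\end{cases} \tag{7}
$$

If the two supports meet, then $W^t_{ab}\ge\Lambda\theta^2-T\ge0$. Suppose they are disjoint. The only parent-to-child edges that leave the support of $p_a^t$ go from $a$ to a child $a\cup\{r\}$ with $r\ge t$. At time $t$, such a child belongs to no support other than its own. So $W_{ab}^t=0$ unless $b$ is such a child.

If $b$ is such a child, the support of $p_a^t$ entirely precedes that of $p_b^t$ in our order. The two are then disjoint and joined by exactly one edge. This proves (7).

**Part 3. The configuration.** For $a,b\in\mathcal F$ and sinks $k,l\in\{1,2,3\}$, set

$$
\mathsf N_{ab}=\Lambda\delta_{ab}-E_{ab},\qquad
\mathsf N_{ak}=-\epsilon-k\epsilon^2,\qquad
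\mathsf N_{ka}=\epsilon,\qquad
\mathsf N_{kl}=\epsilon^2\mathsf Z_{kl}.
$$

Divide the sink rows and columns of $\Gamma(\mathsf N)$ by $\epsilon$. The sink block becomes $\Gamma(\mathsf Z)\succ0$, and the off-diagonal blocks stay bounded. Hence, for $\Lambda$ large enough, $\Gamma(\mathsf N)\succ0$ for all $\epsilon\in(0,1]$.

Fix such a $\Lambda$, and then a small $\epsilon$. Choose vectors $y_a,y_k$ with score matrix $\eta'\mathsf N$, where $\eta'>0$ is small enough that their norms are at most $\eta$. Tree particles start at $(w_a,y_a)$ and sinks at $(0,y_k)$.

Suppose first that $t_0=0$. We prove by induction that the sinks and the anchors each evolve as if alone, and that particle $a$ is a convex combination of the initial tree particles, with weights $p_a^t$, and of the initial sinks.

Consider two such combinations with tree weights $p,p'$, of total masses $|p|,|p'|$. Their score, divided by $\eta'$, equals

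$$
\frac1{\eta'}\sum_{a,b}p(a)p'(b)\langle H_0w_a,w_b\rangle+p^\top(\Lambda\,\mathrm{Id}-E)\,p'+\epsilon\,(|p'|-|p|)+O(\epsilon^2).
$$

The implied constant depends only on $\mathsf Z$. The first term is nonnegative, and it vanishes when the support of $p$ precedes that of $p'$. For small $\epsilon$, (7) gives the following.

- If $a$ is active and $t<\min a$, its unique minimizer is particle $a\cup\{t\}$, by a margin of at least $\theta_t^2-O(\epsilon)$.
- For any other $a$, the sinks score $-\epsilon|p_a^t|+O(\epsilon^2)$. Every tree particle scores higher by at least $\epsilon\theta-O(\epsilon^2)$. So all minimizers are sinks.
- A sink gives positive scores to all tree particles, so it makes the same choice as when alone.

In each case the minimal score is negative. The anchors score zero, so they are not selected, and they keep selecting each other. The tree weights therefore follow (6), which completes the induction. The anchors give assertion 1, and particle $\varnothing$ gives assertion 2.

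**Part 4. A full first step.** If $\gamma_0=1$, add for each $a\in\mathcal F$ a particle $a'$ with first component $0$. Extend $\mathsf N$ by $\mathsf N_{a'a}=-1$ and $\mathsf N_{a'a'}=\Lambda'$, with all other new entries zero. For large $\Lambda'$ we still have $\Gamma(\mathsf N)\succ0$, and we choose $\eta'$ after this extension.

At layer $0$, particle $a'$ moves to the starting position of $a$. Every old particle has a unique minimizer, which is an old particle; the term $k\epsilon^2$ ensures uniqueness among the sinks. The sinks and the anchors are each permuted cyclically. So the occupied positions at time $1$ are exactly those of the old configuration. The induction of Part 3 applies from then on, to every copy of a repeated particle. ∎

Under the averaging convention, a particle with zero anchor coordinate selects either all three anchors or none, so that coordinate stays zero. The anchors then evolve alone forever, as claimed in Remark 4.2.

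**A short triangular family.** For odd $k$ with $0<k<M$, let $\alpha_k=\frac2M\cot\frac{\pi k}{2M}>0$. The sum $\sum_{r=1}^{M-1}\sin(\pi kr/M)$ equals $\cot\frac{\pi k}{2M}$ for odd $k$ and vanishes for even $k$. Inverting the discrete sine transform gives

$$
\sum_k\alpha_k\sin\frac{\pi kr}M=\operatorname{sign}(r)\qquad\text{for all integers }|r|<M .
$$

The vectors $u_a=(\sqrt{\alpha_k}\,e^{\mathrm i\pi ka/M})_k$, for $1\le a\le M$, therefore satisfy

$$
\operatorname{Im}(u_a|u_b)=\operatorname{sign}(a-b),\qquad
\|u_a\|^2=\kappa_M:=\sum_k\alpha_k\le\frac4\pi\sum_{\substack{k<M\\k\text{ odd}}}\frac1k\le\frac2\pi\log M+2 . \tag{8}
$$

Take $w_a=(1,u_a)$ and $H_0=1\oplus(-\mathrm i\,\mathrm{Id})$. Then $\operatorname{sym}(H_0)\succcurlyeq0$ and

$$
\langle H_0w_a,w_b\rangle=1+\operatorname{sign}(a-b),
$$

so the family is triangular. Moreover $\langle H_0w,w\rangle=(\sum_ap_a)^2$ for $w=\sum_ap_aw_a$.

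Apply Lemma B.3 with $|z|=1$ and $\eta=1$. Then $\|H\|=1$ and $R^2\le\kappa_M+2$, so

$$
\mathcal E_T\ge\frac{\pi\,\mathbb P(\xi\in\mathcal A)^2}{4\log M+8\pi}. \tag{9}
$$

**Choosing $\mathcal A$.** Taking all subsets of $\mathcal T$ proves (2).

Now let the schedule be regular, and write $P(a)=\mathbb P(\xi=a)$. The variable $-\log P(\xi)$ has mean $\mathsf S_T$. It is a sum of independent nonnegative terms, each of size $O(\log T)$. By (3), its variance is $O(\mathsf S_T\log T)=o(\mathsf S_T^2)$. Chebyshev's inequality gives a sequence $\delta_T\to0$ such that

$$
\mathcal A=\{a:\ P(a)\ge e^{-(1+\delta_T)\mathsf S_T}\}
$$

has probability tending to one. Since $|\mathcal A|\le e^{(1+\delta_T)\mathsf S_T}$ and $\log T=o(\mathsf S_T)$,

$$
\mathbb P(\xi\in\mathcal A)\to1,\qquad\log M\le(1+o(1))\,\mathsf S_T . \tag{10}
$$

Now (9) gives $\mathcal E_T\ge(\pi/4-o(1))/\mathsf S_T$, with $n,d=O(M)$. The lower bound on the gap follows from (1). ∎

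### B.4 Proof of Corollary 4.3

We have $\|H\|\le\sqrt{1+c^2}$, so Theorem 4.1 gives

$$
\|x_i^T\|^2\le\Big(\frac\pi2+o(1)\Big)\frac{\sqrt{1+c^2}}{\mathsf S_T}\,R^2 .
$$

For large $c$, this is at most $R^2/4$ at the first $T$ with $\mathsf S_T\ge6.5c$. Hence $\mathsf S_{T(c)}\le7c$.

For the lower bound, let $T$ be the largest integer with $\mathsf S_T\le c$, and choose $\mathcal A$ and $M$ as in (10). Put $z=1+\mathrm ic$ and $\phi=\arctan(1/c)$, so that $\arg z=\pi/2-\phi$. With $u_a$ as in (8), define

$$
\Gamma_{ab}=\exp\big(\phi\,[(u_b|u_a)-\kappa_M]\big).
$$

Entrywise products of positive semidefinite matrices are positive semidefinite, so $\Gamma\succcurlyeq0$ by the exponential series. Its diagonal entries equal $1$. It is therefore the Gram matrix of unit vectors $w_a$, and

$$
\arg\Gamma_{ab}=\phi\operatorname{sign}(b-a),\qquad|\Gamma_{ab}|\ge e^{-2\phi\kappa_M}.
$$

The scores $\operatorname{Re}(z\Gamma_{ab})$ vanish for $a<b$ and are positive otherwise. So the $w_a$ are triangular for $H_0=z\,\mathrm{Id}$.

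Lemma B.3 now gives a trajectory for $H=\mathrm{Id}+c\,\Omega$, where $\Omega$ is multiplication by $\mathrm i$. It satisfies $R^2\le1+\eta^2$, $0\in\mathcal K^T$, and

$$
\max_i\|x_i^T\|^2\ge\mathbb P(\xi\in\mathcal A)^2\,e^{-2\phi\kappa_M}\cos\phi\ge e^{-4/\pi}-o(1).
$$

Since $e^{-4/\pi}>1/4$, for small $\eta$ and large $c$ the radius exceeds $R/2$ at time $T$, and hence at all earlier times. Thus $T(c)>T$, which gives $\mathsf S_{T(c)}>c$. ∎
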